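# How Many Exponents Does the $\ell_p-\ell_q$ Penalty Need? Sharp Bounds for Grid Search in Gaussian Multi-Task Denoising

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mixed $\ell_p-\ell_q$ penalties let a multi-task learner adapt its regularizer to the data, and their exponents are usually picked from a small grid. We determine the cost of this discretization for the square loss with $T$ tasks, orthonormal designs and Gaussian noise, in the worst case over the coefficients and the number of features. For large $T$, every finite grid of pairs $(p,q)$, with global minimization and oracle tuning, has on some problem a risk at least $c\sqrt T$ times that of a convex $\ell_1-\ell_q$ penalty. The two-point grid made of the Lasso and the group Lasso never loses more than $C\sqrt T$ against these convex penalties. If the coefficients are at most $T^a$ noise standard deviations, the best grid with $N\ge2$ points loses $T^{(1-e^{-\kappa})/2+o(1)}$ as $T,a\to\infty$ with $(\log a)/N\to\kappa$. Grids that are essentially geometric in $q-1$ attain this exponent. Finally, even the whole continuum of pairs $(p,q)$ can lose a factor of order $\sqrt{T/\log T}$ against the sparse group Lasso. The hard instances have large coefficients and a number of features exponential in a power of $T$.**

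***Index Terms*—Multi-task learning, mixed norm, sparsity, model selection, lower bounds**

## I. Introduction

Multi-task learning fits several related models together. When the models are expected to use the same few features, a standard approach is to penalize a mixed norm of the coefficient matrix, most often the $\ell_1-\ell_2$ norm [2], [3].

Rakotomamonjy et al. [1] argued that the mixed norm should itself depend on the problem. They gave algorithms for the family $\ell_p-\ell_q$, with $p\le1\le q\le2$, and selected the exponents by validation over a few values such as $q\in\{4/3,5/3,20/11\}$. They left the efficient selection of $(p,q)$ for future work, along with the analysis of $q>2$. This raises two questions: how much can the choice of exponents gain, and how many exponents must be tried to obtain that gain?

We answer both for orthonormal designs with Gaussian noise and a large number $T$ of tasks. Tuning $q$ can divide the risk of both the Lasso and the group Lasso by order $\sqrt T$, and by no more. Yet no finite grid secures this gain: every finite grid still loses order $\sqrt T$ on some problem, even if it contains non-convex penalties (Proposition 5).

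The reason is that the $\ell_1-\ell_q$ penalty with weight $\lambda$ has a critical amplitude of about $\lambda^{1/(q-1)}$. Once one task exceeds this amplitude on a feature, the other tasks can use that feature almost freely. Choosing $q$ therefore amounts to choosing a scale, and a grid can miss the relevant one. For coefficients bounded by $A$, we find the exact asymptotic trade-off between the grid size and the loss (Proposition 8). It is governed by $\log(\log A/\log T)$. We also show that, on doubly sparse classes with many irrelevant features, the entire family has the same worst-case rate as the better of the Lasso and the group Lasso (Proposition 9).

Section II describes the model and earlier results. Section III treats grids, Section IV treats the full family, and Section V concludes. Two longer proofs are given in the appendix.

## II. Multi-task denoising framework

### A. Framework

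Consider $T$ regression tasks with $M$ features, orthonormal designs and Gaussian noise. After normalization, the data reduce to $Y=W+Z\in\mathbb R^{M\times T}$, where $Z$ has independent $N(0,1)$ entries. The penalized estimator $\hat W$ acts separately on each row $y=w+z$:
$$\hat w\in\operatorname*{argmin}_{x\in\mathbb R^T}\ \tfrac12\|y-x\|^2+\lambda\|x\|_q^p. \tag{1}$$
We allow $0\le p\le1\le q\le\infty$, the penalty for $p=0$ being $\lambda\mathbf 1\{x\ne0\}$. Any measurable choice of global minimizer may be used. For $p=1$, this is the proximal problem (14) of [1].

Define the tuned risks
$$R_{p,q}(W)=\inf_{\lambda\ge0}\mathbb E\|\hat W-W\|_F^2,\qquad R_\star(W)=\inf_{1\le q\le\infty}R_{1,q}(W).$$
The *price* of a grid $\mathcal G$ of pairs $(p,q)$ is
$$\rho(\mathcal G;T,A)=\sup_{M}\ \sup_{0<\max|W_{k,t}|\le A}\ \frac{\min_{(p,q)\in\mathcal G}R_{p,q}(W)}{R_\star(W)}. \tag{2}$$
Let $\rho_N(T,A)$ be its infimum over grids of at most $N$ points. These grids may depend on $T$ and $A$.

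### B. Earlier results on the choice of the penalty

The closest work is that of Kolar et al. [5], who compare $q=1,2,\infty$ for support recovery in a normal means model. They show that sparse rows favor the Lasso and dense rows favor the group Lasso. Lounici et al. [3] quantify the advantage of the group Lasso, and Negahban and Wainwright [4] show that $q=\infty$ can be harmful. Liu and Zhang [6] analyze $\ell_1-\ell_q$ regression for a given $q$, and Huang et al. [9] analyze $\ell_p-\ell_1$. Liu and Ye [7] and Vogt and Roth [8] observe empirically that intermediate values of $q$ can perform best. For doubly sparse signals, Abramovich and Grinshtein [10] obtain minimax rates, and Cai et al. [12] prove optimality results for the sparse group Lasso [11].

These works analyze given penalties or compare them experimentally. We know of no earlier determination of (2), in which the best exponent changes with $W$.

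Our proofs borrow the change-of-measure argument of Brown and Low [14]. They also follow a familiar pattern for lower bounds, developed in general form by Bellec [15]: noise forces $\lambda$ to be large, and a large $\lambda$ biases strong signals.

### C. Notation and elementary facts

Throughout, $T$ exceeds an absolute constant, and $c,C$ are positive absolute constants unless stated otherwise. For one row, put
$$u=y-\hat w,\qquad \xi=\hat w-w=z-u,\qquad r(w)=\mathbb E\|\xi\|^2,$$
$$\omega^2=\sum_t\min(w_t^2,1),\qquad S=\{t:|w_t|>1\},\qquad \delta=q-p,\qquad \zeta=\log T.$$

Call $z$ *regular* if $\|z\|_\infty\le\zeta$, $\|z\|^2\le4T$, and at least $T/30$ indices $t\ge2$ satisfy $2\le|z_t|\le3$. Irregular noise is *negligible*, meaning that its probability decays faster than any power of $T$.

If $\hat w\neq0$ and $q<\infty$, the optimality conditions of (1) give
$$|u_t|\le p\lambda\|\hat w\|_q^{-\delta}|\hat w_t|^{q-1},\quad\text{with equality if }\hat w_t\ne0. \tag{3}$$
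The last factor is read as $1$ when $q=1$.

For any penalty that is nondecreasing in each $|x_t|$, the value $\hat w_t$ lies between $0$ and $y_t$. Hence $|\xi_t|\ge\min(|w_t|,1)$ whenever $z_t\operatorname{sign}(w_t)\le-1$, and
$$r(w)\ge c\,\omega^2. \tag{4}$$

Soft thresholding at level $\lambda$ has risk at most $e^{-\lambda^2/2}+\min(x^2,1+\lambda^2)$ at mean $x$ [13]. When $p=1$, the vector $u$ is the projection of $y$ onto the $\ell_m$ ball of radius $\lambda$, where $m=q/(q-1)$. This ball lies between the cubes of half-widths $\lambda T^{-1/m}$ and $\lambda$, so
$$\mathbb P(|z_1|\ge\lambda+1)\le r(0)\le T\exp(-\lambda^2T^{-2/m}/2). \tag{5}$$

We also use $\mathbb P(|z_1|\ge\nu)\ge e^{-\nu^2}$ for $\nu\ge2$, and the reverse Markov inequality: if $0\le X\le b$ and $\mathbb EX\ge cb$, then $\mathbb P(X\ge cb/2)\ge c/2$.

## III. The price of grid search

We first bound what a convex penalty can gain. We then build the hard instances and derive the price of a grid.

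### A. What a convex penalty can gain

*Proposition 1:* Replace the penalty in (1) by any finite convex function invariant under sign changes of the coordinates. Put $L=\max\{4,\log(1/r(0))\}$. Then
$$r(w)\ge c\left(e^{-L}+\omega^2+\min(\|w\|^2,L)\right). \tag{6}$$
Moreover, with parameters depending only on $L$ and $T$, the Lasso, the group Lasso and the sparse group Lasso have risks at most
$$C(L+\log T)\,r(w),\qquad C(1+T/L)\,r(w),\qquad C(\log T)\,r(w),$$
respectively, at every $w$.

*Proof:* Proximal maps are nonexpansive, so
$$r(0)\le2r(w)+8\|w\|^2,\qquad r(w)\le2r(0)+8\|w\|^2. \tag{7}$$
If $\|w\|\le1$, then $\|w\|=\omega$, and (4) and (7) give (6).

If $\|w\|>1$, then $\omega\ge1$, and only the last term of (6) with $L>4$ needs proof. Let $v=w\min\{1,\sqrt L/(2\|w\|)\}$, so that $1\le\|v\|\le\sqrt L/2$. Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
$$\mathbb E\|\hat w(v+z)\|\le r(0)^{1/2}e^{\|v\|^2/2}\le\tfrac12.$$
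Thus $\mathbb E\|\xi\|\ge\|w\|-\|w-v\|-\frac12\ge\|v\|/2$, which proves (6).

For any $L\ge4$, the three estimators can be tuned so that
$$\begin{aligned}
r_{\rm Lasso}(w)&\le e^{-L}+C(L+\log T)\,\omega^2,\\
r_{\rm group}(w)&\le C\left(e^{-L}+\min(\|w\|^2,T+L)\right),\\
r_{\rm sparse\ group}(w)&\le C\left(e^{-L}+\min(\|w\|^2,L)+\omega^2\log T\right).
\end{aligned} \tag{8}$$
For the first line, threshold at $\sqrt{2(L+\log T)}$.

For the second, take $\lambda=\sqrt T+\sqrt{2L}$. Gaussian concentration bounds the risk at zero by $2e^{-L}$, and the risk never exceeds $2T+2\lambda^2$. Combine these bounds with (7).

For the third, use the penalty $\sqrt{2\log T}\,\|x\|_1+(1+\sqrt{2L})\|x\|$. Its proximal map is soft thresholding followed by block thresholding. The norm of the soft-thresholded noise is 1-Lipschitz with mean at most 1, so the risk at zero is at most $2e^{-L}$. The risk is also at most $C(L+\omega^2\log T)$, and (7) applies again.

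Comparing (8) with (6) finishes the proof. ∎

Separating the cases $L\le\sqrt T$ and $L>\sqrt T$, and summing over rows, we obtain
$$\min\{R_{1,1}(W),R_{1,2}(W)\}\le C\sqrt T\,R_\star(W). \tag{9}$$

The next result supports, in this model, the restriction to $q\le2$ made in [1].

*Proposition 2:* For every $W$ and $2\le q\le\infty$, we have $R_{1,2}(W)\le CR_{1,q}(W)$.

*Proof:* The ratio $|\hat w_t|/|y_t|$ is nonincreasing in $|y_t|$. This follows from (3) for finite $q$, while for $q=\infty$ the estimator clips the coordinates. Hence either $|\hat w_t|\le|y_t|/2$ whenever $|y_t|\ge5$, or $|\hat w_t|\ge|y_t|/2$ whenever $|y_t|\le5$. It follows that $\|\xi\|^2\ge\min(X_1,X_2)$, where
$$X_1=\tfrac14\sum_{|w_t|>10}w_t^2\,\mathbf 1\{|y_t|\le|w_t|\},\qquad X_2=\#\{t\notin S:4\le|y_t|\le5\}.$$
These variables are independent. Reverse Markov gives $r(w)\ge c\min\{\sum_{|w_t|>10}w_t^2,\ T-|S|\}$. With (4), this yields $r(w)\ge c\min(\|w\|^2,T)$. Now use (6) and the second line of (8). ∎

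### B. Hard instances

Our matrices contain four kinds of rows, each excluding one region of the parameters. Put $h=5\sqrt T$ and $\mu=\lambda^{1/(2-p)}$.

*Proposition 3:* Every minimizer of (1) satisfies (i). If $z$ is regular, it also satisfies (ii)–(iv).

(i) If $w_t=0$, $|z_t|\ge\nu$ and $\mu\le\nu/4$, then $|\xi_t|\ge\nu/2$.

(ii) If $w=(h,0,\dots,0)$ and $\mu>2h$, then $\|\xi\|^2\ge T$.

(iii) If $w=(G,0,\dots,0)$, $G>12h$, $(G/12h)^\delta\ge2h$ and $\mu\le2h$, then $\|\xi\|^2\ge T/30$.

(iv) If $\|w\|_\infty\le H$, $\delta\le1/2$ and $1\le\mu\le2h$, then every $t$ with $w_t=h$ and $z_t\le0$ satisfies $|\xi_t|\ge\frac14\mu(2TH)^{-\delta}$.

*Proof:* (i) Replacing $\hat w_t$ by $y_t$ raises the penalty by at most $\lambda|u_t|^p$. Thus $u_t^2/2\le\lambda|u_t|^p$, which gives $|u_t|\le2\mu$.

(ii) If $\|\xi\|^2<T$, then $\|\hat w\|_q\ge h/2$. Comparison with $x=0$ gives $\lambda(h/2)^p\le\|y\|^2/2\le h^2$, so $\mu\le2h$.

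(iii) We may assume $\|\xi\|^2<T$, so $|\hat w_1|\ge G/2$. Let $t\ge2$ satisfy $2\le|z_t|\le3$. Since $q-1\le\delta$ and $1-p\le\delta$, (3) gives
$$|u_t|\le\lambda(6/G)^\delta\le2h(12h/G)^\delta\le1.$$
For $q=\infty$, we have $u_t=0$ because $|\hat w_t|<\|\hat w\|_\infty$. In both cases $|\xi_t|\ge1$.

(iv) If $\hat w_t\le h/2$, then $|\xi_t|\ge h/2\ge\mu/4$. Otherwise $|\xi_t|\ge u_t\ge p\lambda\|\hat w\|_q^{-\delta}$ by (3). Here $p\ge1/2$, $\lambda\ge\mu$ and $\|\hat w\|_q\le\|y\|_1\le2TH$. ∎

*Proposition 4:* Let $0<\delta_*\le1/10$ and $T^{1/4}\le\nu\le T^{1/2}$. Put $H=\nu^{1/\delta_*}$ and $G=(\nu/\zeta)^{1/\delta_*}$. There is a matrix $W$, with entries bounded by $H$, such that
$$R_{1,1+\delta_*}(W)\le CT^{1+4\delta_*} \tag{10}$$
and
$$R_{p,q}(W)\ge\begin{cases}cT^2/\nu^2&\text{if }(G/12h)^\delta\ge2h,\\[2pt] c\min\{T^2/\nu^2,\ T^{1-2\delta_*}\nu^{2(1-\delta/\delta_*)}\}&\text{if }\delta\le\delta_*.\end{cases} \tag{11}$$

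*Proof:* Note that $H\ge G\ge T^2$. With $n=\lceil T/\nu^2\rceil$, let $W$ consist of:

- one row $(H,h,\dots,h)$;
- $n$ rows $(h,0,\dots,0)$;
- $n$ rows $(G,0,\dots,0)$;
- $\lceil Te^{\nu^2}\rceil$ zero rows.

If $\mu\le\nu/4$, the zero rows cost at least $cT^2$ by Proposition 3(i). If $\mu>2h$, part (ii) gives a cost of at least $cnT$. For the remaining values of $\mu$, parts (iii) and (iv) give the two lines of (11).

For (10), take $p=1$, $q=1+\delta_*$ and $\lambda=2\nu T^{\delta_*}$. By (5), the zero rows cost at most $2T^2e^{-\nu^2}\le1$ in total. On any other row, irregular noise contributes $o(1)$, because $\|\xi\|\le\|z\|+\sqrt T\lambda$. So assume that $z$ is regular.

On a row with one nonzero entry, $|\xi_1|\le\zeta+\lambda$. For $t\ge2$, (3) gives $|\hat w_t|\le2G(\zeta/\lambda)^{1/\delta_*}\le2/T$. These rows cost at most $Cn\lambda^2\le CT^{1+2\delta_*}$.

On the dense row, $\|\hat w\|_q\ge H/2$. Thus $|u_t|\le\lambda(4h/H)^{\delta_*}\le2T^{2\delta_*}$ for $t\ge2$, while $|u_1|\le\lambda$. This row costs at most $CT^{1+4\delta_*}$. ∎

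### C. Arbitrary amplitudes

*Proposition 5:* Every finite grid $\mathcal G\subset[0,1]\times[1,\infty]$ satisfies $\rho(\mathcal G;T,\infty)\ge c\sqrt T$. If $\mathcal G$ contains $(1,1)$ and $(1,2)$, then $\rho(\mathcal G;T,\infty)\le C\sqrt T$.

*Proof:* The upper bound is (9). For the lower bound, take $\nu=T^{1/4}$. Choose $0<\delta_*\le1/\log T$ so that every positive value of $q-p$ on $\mathcal G$ is at least $4\delta_*$. For those values,
$$(G/12h)^\delta\ge\bigl(\nu/(e\zeta)\bigr)^4\ge2h.$$
The only other possible value is $\delta=0$. In both cases (11) gives $R_{p,q}\ge cT^{3/2}$, whereas (10) gives $R_\star\le CT$. ∎

This example has $\log M\asymp\sqrt T$, and so many features are necessary. Indeed, (4) and (8) with $L=4+\log M$ give $R_{1,1}\le C\log(MT)R_\star$ when $\|W\|_F\ge1$. For smaller $W$, the same bound follows by letting $\lambda\to\infty$.

### D. Bounded amplitudes

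To construct good grids, we compare neighboring convex penalties. Fix $0<\eta\le1/10$ and let $T$ be large in terms of $\eta$. In the next two propositions, $r$ is the row risk of a rule $(1,q,\lambda)$ whose parameter $L$, defined in Proposition 1, lies in $[T^\eta,T]$. Primes refer to a second convex rule. Both proofs are in the appendix.

*Proposition 6:* Let $q=1+\delta$ and $q'=1+\delta'$, with $0<\delta\le\eta$ and $0\le\delta'\le\min(\eta,2\delta)$. There is a $\lambda'$ such that, for all $w$,
$$r'(w)\le T^{C\eta}L^{|\delta'/\delta-1|}\,r(w).$$
If $\delta'=0$, then also $r'(w)\le T^{C\eta}A^{2\delta}r(w)$ whenever $A\ge\max(1,\|w\|_\infty)$.

*Proposition 7:* There is a finite set $Q\subset(1,2]$, depending only on $\eta$, with the following property. If $1+\eta\le q\le2$, then some $q'\in Q$ and $\lambda'$ satisfy $r'(w)\le T^\eta r(w)$ for all $w$.

We can now determine the price of the best grid.

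*Proposition 8:* Let $T\to\infty$ and $a\to\infty$, with $N\ge2$ and $(\log a)/N\to\kappa\in[0,\infty]$. Then
$$\rho_N(T,T^a)=T^{\frac12(1-e^{-\kappa})+o(1)}.$$

*Proof:* For $0<\delta_1<\delta_2$, write
$$\theta=\frac{\delta_2-\delta_1}{\delta_2+\delta_1},\qquad \chi=\frac{\theta}{1+\theta}=\frac12\left(1-\frac{\delta_1}{\delta_2}\right).$$

*Lower bound.* Split $[1/a,\eta]$ into $N+1$ intervals whose endpoints have equal ratios. For any grid of at most $N$ points, one of them, $[\delta_1,\delta_2]$, has no value of $q-p$ in its interior. For this interval, $\chi\to(1-e^{-\kappa})/2$. We claim that the price is at least $cT^{\chi-7\eta}$.

If $\chi<3\eta$, take a matrix whose only nonzero entry is 1. Then $R_\star\le1$, and (4) proves the claim.

Otherwise apply Proposition 4 with $\delta_*=(\delta_1+\delta_2)/2$ and $\nu^2=T^{1-\chi+3\eta}$. Its entries are bounded by $H\le T^a$. If $\delta\ge\delta_2=(1+\theta)\delta_*$, then
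$$(G/12h)^\delta\ge(\nu T^{-\eta})^{1+\theta}\ge T^{(1+\eta)/2}\ge2h.$$
If $\delta\le\delta_1=(1-\theta)\delta_*$, then $\nu^{2(1-\delta/\delta_*)}\ge\nu^{2\theta}\ge T^\chi$. By (11), every grid point has risk at least $cT^{1+\chi-3\eta}$. Dividing by (10) proves the claim.

*Upper bound.* If $\kappa=\infty$, use (9). Otherwise $N\to\infty$. Take $p=1$, and include the values $q\in\{1,2\}\cup Q$. Use the remaining points for a geometric sequence of values of $q-1$ from $\eta/a$ to $\eta$. For consecutive terms $\delta_1<\delta_2$ of this sequence, $\chi\to(1-e^{-\kappa})/2$.

It suffices to match each rule $(1,q,\lambda)$ by one grid rule, simultaneously on all rows bounded by $T^a$. Proposition 2 handles $q>2$. Proposition 1 handles $L\notin[T^\eta,T]$ with loss $CT^\eta$. For the remaining rules, Proposition 7 handles $q\ge1+\eta$, and the last assertion of Proposition 6 handles $0<q-1\le\eta/a$.

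Finally, suppose $\eta/a\le\delta\le\eta$. The nearest term $\delta'$ of the sequence satisfies $|\delta'/\delta-1|\le\theta$. By Propositions 1 and 6, the better of this grid point and the group Lasso loses at most
$$T^{C\eta}\min(L^\theta,T/L)\le T^{\chi+C\eta}.$$
Letting $\eta\to0$ in both bounds completes the proof. ∎

In this regime, lowering the price to $T^{\varepsilon+o(1)}$, for a fixed $0<\varepsilon<1/2$, takes
$$N=(1+o(1))\,\frac{\log a}{\log\frac1{1-2\varepsilon}}$$
exponents.

## IV. The whole $\ell_p-\ell_q$ family

A path-following method, as envisaged in [1], would remove the grid. The next result limits what such a method could achieve by following global minimizers. Let $\Theta$ be the set of $M\times T$ matrices with at most $s$ nonzero rows, each having at most $j$ nonzero entries.

*Proposition 9:* Suppose $s\ge3$, $1\le j\le T$ and $\Lambda=\log(M/s)\in[\log T,T]$. Then
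$$c\,s\min(j\Lambda,T)\le\sup_{W\in\Theta}\ \inf_{0\le p\le1\le q\le\infty}R_{p,q}(W)\le C\,s\min(j\Lambda,T).$$
The Lasso or the group Lasso attains the upper bound. The sparse group Lasso has risk at most $Cs(\Lambda+j\log T)$ on $\Theta$.

*Proof:* All upper bounds follow by summing (8) with $L=\Lambda$.

For the lower bound, put $G=12h(2h)^{\log T}$ and $\nu=\sqrt\Lambda$. Take $\lfloor s/3\rfloor$ rows of each of three kinds: $(h,0,\dots,0)$, $(G,0,\dots,0)$, and rows with $j$ entries equal to $h$. All other entries are zero. Proposition 3 covers every choice of parameters:

- If $\mu\le\nu/4$, part (i) gives risk at least $cMTe^{-\Lambda}\Lambda\ge csT$.
- If $\mu>2h$, part (ii) gives at least $csT$.
- If $\mu\le2h$ and $\delta\ge1/\log T$, part (iii) gives at least $csT$.
- In the remaining case, part (iv) with $H=h$ gives at least $csj\Lambda$. ∎

For $\Lambda\asymp\sqrt{T\log T}$ and $j=\lceil T/\Lambda\rceil$, a single matrix therefore makes every $\ell_p-\ell_q$ estimator worse than the sparse group Lasso by a factor $c\sqrt{T/\log T}$.

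The lower bounds of Propositions 4 and 9 also hold when the parameters, within their stated ranges, are chosen after seeing $W$ and $Y$. This includes selection by validation. Indeed, Proposition 3 is deterministic, and the counts of rows or entries to which its four parts apply depend only on disjoint rows of $Z$. Each count exceeds half its mean with probability at least $c$, by Chebyshev's inequality for (i) and reverse Markov for the others.

## V. Conclusion

In the Gaussian model, adapting the exponent as proposed in [1] can gain a factor of order $\sqrt T$ over both the Lasso and the group Lasso. No sign-invariant convex row penalty can gain more. Securing this gain in the worst case requires a grid that accumulates at $q=1$, and Proposition 8 gives its asymptotic size. Adding the two endpoint norms avoids this difficulty: by Proposition 1, the tuned sparse group Lasso is always within $C\log T$ of the best convex member of the family.

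These results concern the square loss, orthonormal designs and global minimizers. They do not cover the hinge loss, general kernels, or the local minimizers returned by the reweighting algorithm of [1].

## VI. Appendix

### A. A common reduction

Let $q\le2$ and $T^\eta\le L\le T$. Then $r(0)=e^{-L}$, and (5) gives
$$L/2\le\lambda^2\le4T^{2/m}L,\qquad\text{so that }\zeta\le\lambda\le2T. \tag{12}$$
Suppose a second convex rule has $\lambda'$ polynomially bounded in $T$ and $r'(0)\le e^{-L}$. Suppose also that, for some $D\ge1$ and each $w$ with $\|w\|\ge1$,
$$\|\xi'\|\le D(\|\xi\|+\omega) \tag{13}$$
outside an event that is negligible uniformly in $w$. Then $r'(w)\le CD^2r(w)$.

For $\|w\|\le1$, this follows from (6) and (7). Otherwise $\omega\ge1$, the exceptional event contributes $o(1)$ because $\|\xi'\|\le\|z\|+\sqrt T\lambda'$, and (4) applies. We therefore assume below that $\omega\ge1$ and that $z$ is regular.

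### B. Proof of Proposition 6

Put $g=\max(1,\|w\|_\infty)$ and
$$v_t=\lambda(|w_t|/g)^\delta,\qquad B^2=\sum_{t\in S}\min(|w_t|,v_t)^2.$$
We first show that any convex rule with $0\le\delta\le\eta$ and $\lambda\ge\zeta$ satisfies
$$B+\sqrt T\,\mathbf 1\{g^\delta\ge8\lambda\}\le T^{3\eta}(\|\xi\|+\omega), \tag{14}$$
$$\|\xi\|\le T^{3\eta}\left(\omega+B+\sqrt T\,\mathbf 1\{g^\delta>\lambda T^{-3\eta}\}\right). \tag{15}$$
We always have $\|\hat w\|_q\le2T\zeta g$. If $g\ge4\lambda$, we also have $\|\hat w\|_q\ge g-\zeta-\lambda\ge g/2$.

*Proof of (14).* For $t\in S$, either $|\xi_t|\ge|w_t|/2$ or $|\hat w_t|>|w_t|/2$. In the second case, (3) gives $|\xi_t|+\zeta\ge|u_t|\ge T^{-2\eta}v_t$. Hence $B\le2T^{2\eta}(\|\xi\|+\zeta\omega)$.

If $g^\delta\ge8\lambda$, then every $t\notin S$ with $2\le|z_t|\le3$ has $|u_t|\le\lambda(8/g)^\delta\le1$, and so $|\xi_t|\ge1$. Thus $T/30\le\|\xi\|^2+\omega^2$.

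*Proof of (15).* For $t\in S$, we have $|u_t|\le|y_t|\le2\zeta|w_t|$. If $g\ge4\lambda$, (3) also gives $|u_t|\le4\zeta v_t$. If $g<4\lambda$, then $v_t\ge|w_t|/4$. In both cases $\|\xi_S\|\le8\zeta B+\zeta\omega$.

For $t\notin S$, both $|\hat w_t|$ and $|u_t|$ are at most $2\zeta$. If $g^\delta\le\lambda T^{-3\eta}$, then $\hat w_t=0$ when $\delta=0$, and otherwise
$$|\hat w_t|\le2T\zeta g\,(2\zeta/\lambda)^{1/\delta}\le2\zeta/T.$$
Since $\|w_{S^c}\|\le\omega$, (15) follows.

*The comparison.* Choose
$$\lambda'=T^{3\eta}(8\lambda)^{\max(1,\delta'/\delta)}.$$
By (5) and (12), $r'(0)\le e^{-L}$. Also, $g^{\delta'}>\lambda'T^{-3\eta}$ implies $g^\delta\ge8\lambda$. So the indicator in (15) for the second rule is at most the indicator in (14) for the first.

If $\delta'\ge\delta$, then $B'\le(\lambda'/\lambda)B$. If $\delta'<\delta$, then
$$\lambda(|w_t|/g)^{\delta'}=\lambda^{1-\delta'/\delta}v_t^{\delta'/\delta}\le\lambda^{1-\delta'/\delta}\max(1,v_t).$$
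In both cases,
$$B'\le64T^{3\eta}\lambda^{|\delta'/\delta-1|}(B+\omega).$$
If $\delta'=0$ and $g\le A$, then $\lambda\le A^\delta v_t$ on $S$, so also $B'\le8T^{3\eta}A^\delta B$.

By (12), $\lambda^2\le4T^{2\eta}L$. Combining these bounds with (14) and (15) gives (13), with $D^2=T^{C\eta}L^{|\delta'/\delta-1|}$ and $D^2=T^{C\eta}A^{2\delta}$ respectively. ∎

### C. Proof of Proposition 7

Here $2\le m\le m_0=1+1/\eta$. The weight $\lambda$ may be very close to the typical value of $\|z\|_m$, so we compare two rules through their excess over the noise level.

Fix a small $\epsilon>0$. Let $Q$ consist of the exponents conjugate to $2,2+\epsilon,2+2\epsilon,\dots$, up to $m_0$. Choose $q'\in Q$ whose conjugate $m'$ lies in $(m-\epsilon,m]$. In this subsection, $c$ and $C$ may depend on $\eta$ and $\epsilon$. We write $f\lesssim g$ if $f\le T^{K\epsilon}g$ for an absolute constant $K$ and all large $T$.

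*Step 1: the risk at zero.* Put
$$b_m=\mathbb E|z_1|^m,\quad X_m=\|z\|_m^m-Tb_m,\quad \Delta=\lambda^m-Tb_m,\quad \phi_m(x)=\min(x^2/T,x^{2/m}).$$
For $x\ge\sqrt T$,
$$e^{-C\phi_m(x)}\le\mathbb P(X_m\ge x)\le2e^{-c\phi_m(x)}. \tag{16}$$
The upper bound is the Bernstein inequality for independent summands with tails of order $\exp(-t^{2/m})$ [16], [17]. We need it only for the finitely many values $m'$.

For the lower bound, first require $|z_1|^m\ge Cx$ and control the other coordinates by Chebyshev's inequality. This gives $e^{-Cx^{2/m}}$, which suffices for $x>T$. For $x\le T$, scaling $z$ by $1+Cx/T$ gives the event probability at least $1/2$, at a Kullback–Leibler cost of at most $Cx^2/T$. The data-processing inequality then gives $e^{-Cx^2/T}$.

Take $x=2\max(\Delta,\sqrt T)$. On $\{X_m\ge x\}$, we have $\|z\|_m^m\ge\lambda^m+\sqrt T$, so $\|\hat w(z)\|\ge\|z\|_m-\lambda\ge T^{-C}$ by (12). Hence $L\le C\phi_m(x)+C\log T$. Since $L\ge T^\eta$, this forces
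$$\Delta\ge cT^{(1+\eta)/2},\qquad \phi_m(\Delta)\ge cL.$$
Define $\lambda'$ by $(\lambda')^{m'}=Tb_{m'}+\Delta'$, with $\Delta'=T^{2\epsilon}\Delta$. Then $\phi_{m'}(\Delta')\ge cT^{4\epsilon/m_0}L$. By (16) and Cauchy–Schwarz,
$$r'(0)\le\mathbb E\bigl[\|z\|^2\mathbf 1\{X_{m'}>\Delta'\}\bigr]\le e^{-L}.$$

*Step 2: relations satisfied by both rules.* By (3), $|\hat w_t|=\gamma|u_t|^{m-1}$ for some $\gamma\ge0$. Moreover $\|u\|_m\le\lambda$, with equality if $\gamma>0$. Put $\bar\gamma=\min(1,\gamma)$ and $\beta=\|u_S\|_m^m$.

Outside $S$, we have $|y_t|\le2\zeta$ and $|\hat w_t|\le(2\zeta)^{m-1}\bar\gamma$. At least $T/30-\omega^2$ of these coordinates satisfy $|y_t|\ge1$. For each of them, $|u_t|\ge1/2$ or $|\hat w_t|\ge1/2$, so $|\hat w_t|\ge2^{1-m}\bar\gamma$. Therefore
$$\|\hat w_{S^c}\|^2\lesssim T\bar\gamma^2\lesssim\|\hat w_{S^c}\|^2+\omega^2. \tag{17}$$
Since $|y_t|^m-|u_t|^m$ lies between $|\hat w_t||y_t|^{m-1}$ and $m|\hat w_t||y_t|^{m-1}$, we also get
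$$cT\bar\gamma-C\omega^2\le\sum_{t\notin S}\bigl(|y_t|^m-|u_t|^m\bigr)\le C\zeta^{2m}T\bar\gamma.$$

The function $x\mapsto\mathbb E|x+z_1|^m$ is smooth and even, so $\sum_{t\notin S}|y_t|^m$ has mean $Tb_m+O(\omega^2)$. By Rosenthal's moment inequality, it is within $T^{1/2+\eta/4}\le\Delta/2$ of its mean outside a negligible event. Subtracting the coordinates outside $S$ from $\|u\|_m^m$ yields
$$\beta\le\tfrac32\Delta+C\zeta^{2m}T\bar\gamma+C\omega^2, \tag{18}$$
$$\beta\ge\tfrac12\Delta+cT\bar\gamma-C\omega^2\qquad\text{if }\gamma>0. \tag{19}$$
Relations (17)–(19) hold with primes as well.

*Step 3: the coordinates outside $S$.* We claim that
$$T\bar\gamma'\lesssim T\bar\gamma+\omega^2. \tag{20}$$
Only the case $\gamma'>\gamma$ needs proof. For a given $t$, write $U=|u_t|$ and $U'=|u'_t|$, so that
$$U+\gamma U^{m-1}=U'+\gamma'(U')^{m'-1}.$$
If $U'>\max(1,U)$, this identity forces $(U')^{m'-1}<U^{m-1}$, and hence $(U')^{m'}\le U^{m+\epsilon}$. As $U\le2T$, in every case $(U')^{m'}\le1+(2T)^\epsilon U^m$.

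Summing over $S$ gives $\beta'\le\omega^2+(2T)^\epsilon\beta$. Insert (19) on the left and (18) on the right. The term $\Delta'/2=T^{2\epsilon}\Delta/2$ absorbs $\frac32(2T)^\epsilon\Delta$, which proves (20). With (17) and $\omega^2\le T$, it follows that
$$\|\hat w'_{S^c}\|\lesssim\|\hat w_{S^c}\|+\omega. \tag{21}$$

*Step 4: the coordinates in $S$.* We claim that
$$\|u'_S\|\lesssim\|u_S\|+\omega. \tag{22}$$
If $\hat w_S=0$, then $u_S=y_S$ and the claim is immediate. Otherwise $\gamma>0$, and (18)–(20) give $\beta'\lesssim\beta+\omega^2$. If $\beta\le\omega^2$, Hölder's inequality gives
$$\|u'_S\|^2\le(\beta')^{2/m'}|S|^{1-2/m'}\lesssim\omega^2.$$

Suppose instead that $\beta>\omega^2\ge1$. Put $\tau=\|u_S\|_m\in[1,2T]$ and $\tau'=\|u'_S\|_{m'}$. Then $\tau'\lesssim\tau^{m/m'}\lesssim\tau$. Let $n_q$ be the gradient of $\|\cdot\|_q$ at $\hat w_S$, so that $u_S=\tau n_q$.

The norm $\|n_q\|$ is nonincreasing in $q\in(1,2]$, for $\hat w_S$ held fixed. To see this, let $\psi(x)=\log\sum|\hat w_t|^x$, summing over the nonzero coordinates in $S$. The function $\psi$ is convex, and
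$$\log\|n_q\|^2=\psi(2q-2)-(2-2/q)\psi(q).$$
This expression is invariant under rescaling of $\hat w_S$. At a given $q$ we may thus assume $\psi(q)=0$, which implies $\dot\psi(q)\le0$. Since $2q-2\le q$, its derivative is
$$2\dot\psi(2q-2)-(2-2/q)\dot\psi(q)\le(2/q)\dot\psi(q)\le0.$$

Projection onto the $\ell_{m'}$ ball of radius $\tau'$ sends $y_S$ to $u'_S$, and sends $\hat w_S+\tau'n_{q'}$ to $\tau'n_{q'}$. Projections are nonexpansive and $q'\ge q$, so
$$\|u'_S\|\le\|u_S\|+2\tau'\|n_{q'}\|\le(1+2\tau'/\tau)\|u_S\|.$$
This proves (22).

Finally, $\|z_S\|\le\zeta\omega$ and $\|w_{S^c}\|\le\omega$. Thus (21) and (22) give $\|\xi'\|\lesssim\|\xi\|+\omega$, which is (13). Taking $\epsilon$ to be a small enough multiple of $\eta$ proves the proposition. ∎

## References

[1] A. Rakotomamonjy, R. Flamary, G. Gasso, and S. Canu, "$\ell_p-\ell_q$ penalty for sparse linear and sparse multiple kernel multi-task learning," *IEEE Trans. Neural Networks*, vol. 22, 2011.

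[2] A. Argyriou, T. Evgeniou, and M. Pontil, "Convex multi-task feature learning," *Machine Learning*, vol. 73, 2008.

[3] K. Lounici, M. Pontil, S. van de Geer, and A. Tsybakov, "Oracle inequalities and optimal inference under group sparsity," *Annals of Statistics*, vol. 39, 2011.

[4] S. Negahban and M. Wainwright, "Simultaneous support recovery in high dimensions: Benefits and perils of block $\ell_1/\ell_\infty$-regularization," *IEEE Trans. Information Theory*, vol. 57, 2011.

[5] M. Kolar, J. Lafferty, and L. Wasserman, "Union support recovery in multi-task learning," *Journal of Machine Learning Research*, vol. 12, 2011.

[6] H. Liu and J. Zhang, "On the $\ell_1-\ell_q$ regularized regression," arXiv:0802.1517, 2008.

[7] J. Liu and J. Ye, "Efficient $\ell_1/\ell_q$ norm regularization," arXiv:1009.4766, 2010.

[8] J. Vogt and V. Roth, "A complete analysis of the $\ell_{1,p}$ group-Lasso," in *Proc. International Conference on Machine Learning*, 2012.

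[9] J. Huang, S. Ma, H. Xie, and C.-H. Zhang, "A group bridge approach for variable selection," *Biometrika*, vol. 96, 2009.

[10] F. Abramovich and V. Grinshtein, "Estimation of a sparse group of sparse vectors," arXiv:1104.1771, 2011.

[11] N. Simon, J. Friedman, T. Hastie, and R. Tibshirani, "A sparse-group lasso," *Journal of Computational and Graphical Statistics*, vol. 22, 2013.

[12] T. Cai, A. Zhang, and Y. Zhou, "Sparse group Lasso: Optimal sample complexity, convergence rate, and statistical inference," *IEEE Trans. Information Theory*, vol. 68, 2022.

[13] D. Donoho and I. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, 1994. See also I. Johnstone, *Gaussian Estimation: Sequence and Wavelet Models*, ch. 8.

[14] L. Brown and M. Low, "A constrained risk inequality with applications to nonparametric functional estimation," *Annals of Statistics*, vol. 24, 1996.

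[15] P. Bellec, "The noise barrier and the large signal bias of the Lasso and other convex estimators," arXiv:1804.01230, 2018.

[16] P. Hitczenko, S. Montgomery-Smith, and K. Oleszkiewicz, "Moment inequalities for sums of certain independent symmetric random variables," *Studia Mathematica*, vol. 123, 1997.

[17] F. Götze, H. Sambale, and A. Sinulis, "Concentration inequalities for polynomials in $\alpha$-sub-exponential random variables," arXiv:1903.05964, 2019.
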